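# A SHORT PROOF OF THE FABIUS–VAN ZWET THEOREM ON THE BERNOULLI TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two experiments $E_1$ and $E_2$ produce independent Bernoulli outcomes with unknown success probabilities $\alpha$ and $\beta$, where $(\alpha,\beta)\in\Theta=[0,1]^2$. A fixed number $N$ of trials is available. A strategy $\Delta$ assigns each trial to one of the experiments, and may use the whole past and any randomization in doing so. If $S$ is the total number of successes, the risk function of $\Delta$ is

$$R(\alpha,\beta)=N\max(\alpha,\beta)-E(S\mid\alpha,\beta,\Delta).$$

A strategy is *Bayes* against a prior distribution $\mu$ if it minimizes $\int R\,d\mu$, and has *minimax risk* if it minimizes $\max_\Theta R$. It is *admissible* if no risk function other than its own is everywhere $\le R$. We apply these terms to risk functions as well.

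Write $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$. The *state* $(m,k;n,l)$ records $k$ successes in $m$ trials on $E_1$ and $l$ successes in $n$ trials on $E_2$. We identify it with its likelihood, the polynomial

$$w=\alpha^k\bar\alpha^{\,m-k}\beta^l\bar\beta^{\,n-l},$$

and put $|w|=m+n$. The initial state is then $1$, and the successors of $w$ are $\alpha w,\bar\alpha w,\beta w,\bar\beta w$. An asterisk denotes the interchange of $\alpha$ and $\beta$, so that $w^*$ is the state $(n,l;m,k)$. Functions and priors unchanged by this interchange are called *symmetric*.

Under any strategy, the probability of a given sequence of choices and outcomes is its likelihood times a factor free of $(\alpha,\beta)$. So $w$ is reached with probability $p(w)w$, and it is reached and followed by a trial on $E_1$ with probability $x(w)w$, for certain constants $0\le x(w)\le p(w)$. We have $p(1)=1$ and, for $w\ne1$,

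$$p(w)=x(w/\alpha)+x(w/\bar\alpha)+(p-x)(w/\beta)+(p-x)(w/\bar\beta),\tag{1.1}$$

where a term is omitted if its argument is not a state. The function $p$ determines the risk, because

$$E(S\mid\alpha,\beta,\Delta)=\sum_{|w|=N}(k+l)\,p(w)\,w.\tag{1.2}$$

Let $\mathscr D$ be the class of strategies that select $E_1$ with a probability $\delta(w)$ depending only on the current state. Members of $\mathscr D$ with the same $p$ are *versions* of one another. By (1.1), altering $\delta$ where $p=0$ produces a version. By (1.1) again, an arbitrary strategy has the same $p$ as the member of $\mathscr D$ given by $\delta=x/p$, where $0/0=\frac12$. This reduction is standard (cf. [5]).

The set $\mathscr R$ of all risk functions is therefore a continuous image of the cube of all $\delta$'s, and so is a compact set of continuous functions in the uniform norm. It is convex, since one may toss a coin to choose between two strategies. It is closed under $R\mapsto R^*$, since every strategy has a mirror image in which $E_1$ and $E_2$ trade roles.

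The class $\mathscr L$ of *symmetric strategies* consists of those $\Delta\in\mathscr D$ with $\delta(w)=1-\delta(w^*)$ wherever $p(w)>0$. We shall use the following fact:

$$R\in\mathscr R\text{ is the risk of a member of }\mathscr L\text{ if and only if }R=R^*.\tag{1.3}$$

Indeed, the mirror image of a member of $\mathscr L$ is a version of it, which gives $R=R^*$. Conversely, if $R=R^*$, toss a fair coin between a strategy with risk $R$ and its mirror image. The mixture has risk $R$ and satisfies $p(w)=p(w^*)=x(w)+x(w^*)$, so $\delta=x/p$ is symmetric.

The paper of Fabius and van Zwet [6] culminates in the theorem that, for every $N$, some minimax-risk strategy is admissible and symmetric and obeys certain monotonicity relations, listed below as (3.2)–(3.4). This is their Theorem 6 together with their Corollary 4. To obtain it they characterize the Bayes strategies by a recursion. They then show that admissible strategies are Bayes against nondegenerate priors, by applying the complete class theorem on an expanding sequence of compact sets and passing to a limit. A separate two-stage minimization supplies an admissible minimax-risk strategy.

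We give a self-contained proof of the full theorem. The main simplification is Lemma 2, which replaces both of the last two arguments. One minimizes $\int e^{t(R-h)}$ over $R\in\mathscr R$, and the integrand at the minimum is itself the required prior density. Taking for $h$ an admissible risk function gives the structure of admissible strategies, and taking $h$ constant gives the minimax result. No complete class theorem, minimax theorem or separation theorem enters this proof.

The ingredients have the following sources. Section 2 rests on interchanging two consecutive trials, an idea familiar from Feldman [7] and Berry [2] (see also [3] and [4]); here it is reduced to the identity $AB=BA$. Lemma 1 and Corollary 1 follow [6], with two inductions merged into one. The observation that finiteness of the set of states lets the Bayes property survive a limit is also from [6]. Producing a positive density by minimizing an exponential is a device used by Rogers [10] for martingale measures, and letting the exponent grow is in the spirit of Pólya's algorithm [8]. The analogue of the equivalence in Theorem 2 for finitely many parameter values and a polyhedral risk set is due to Arrow, Barankin and Blackwell [1].

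Section 2 treats Bayes strategies and recovers Theorems 2 and 3 of [6]. Section 3 treats admissible strategies and recovers Theorems 4 and 5 and Corollaries 1–3 of [6]. It also gives a necessary and sufficient condition for admissibility. The main theorem follows in Section 4. We do not revisit the computations for small $N$ or the asymptotic remark in [6].

**2. Bayes strategies.** For a function $g$ of the state put $g^\pm=\max(\pm g,0)$ and

$$(Ag)(w)=g(\alpha w)+g(\bar\alpha w),\qquad (Bg)(w)=g(\beta w)+g(\bar\beta w).$$

Since multiplication of polynomials is commutative, $AB=BA$.

THEOREM 1. *For any prior $\mu$ on $\Theta$, define $\gamma=\gamma_\mu$ by*

$$\gamma(w)=\int(\alpha-\beta)\,w\,d\mu\quad\text{if }|w|=N-1,\qquad \gamma=A\gamma^+-B\gamma^-\quad\text{if }|w|\le N-2.\tag{2.1}$$

*A strategy $\Delta\in\mathscr D$ is Bayes against $\mu$ if and only if the rule*

$$\delta(w)=1\ \text{ if }\gamma(w)>0,\qquad \delta(w)=0\ \text{ if }\gamma(w)<0\tag{2.2}$$

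*holds whenever $|w|<N$ and $p(w)>0$. Equivalently, some version of $\Delta$ obeys (2.2) for all $|w|<N$.*

PROOF. Put $V(w)=(k+l)\int w\,d\mu$ for $|w|=N$, and $V=\max(AV,BV)$ for $|w|<N$. Define $\gamma$ for the moment as $AV-BV$, so that

$$V=BV+\gamma^+=AV+\gamma^-\qquad(|w|<N).\tag{2.3}$$

This is the function in (2.1). For $|w|=N-1$ we have $AV(w)=\int(k+l+\alpha)w\,d\mu$ and $BV(w)=\int(k+l+\beta)w\,d\mu$, while for $|w|\le N-2$

$$\gamma=A(BV+\gamma^+)-B(AV+\gamma^-)=A\gamma^+-B\gamma^-.$$

For $\Delta\in\mathscr D$ and $0\le j<N$, (1.1) and (2.3) give

$$\sum_{|w|=j+1}pV=\sum_{|w|=j}p\,[\delta\,AV+(1-\delta)BV]=\sum_{|w|=j}p\,[V-\delta\gamma^--(1-\delta)\gamma^+].$$

Summing over $j$ and using (1.2), we find

$$\int E(S\mid\alpha,\beta,\Delta)\,d\mu=V(1)-\sum_{|w|<N}p\,[\delta\gamma^-+(1-\delta)\gamma^+].\tag{2.4}$$

The last sum is nonnegative, and it vanishes exactly when (2.2) holds wherever $p>0$. Since such strategies exist, they are the Bayes strategies. ∎

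Although we shall not need it, the Bayes risk $\rho(\mu)=N\int\max(\alpha,\beta)\,d\mu-V(1)$ can be read off at once. Iterate each identity in (2.3), and also their average, $N$ times from the state $1$. This gives the three formulas of [6, Theorem 3] in operator form:

$$\begin{aligned}\rho(\mu)&=N\int(\alpha-\beta)^+d\mu-\sum_{j<N}(B^j\gamma^+)(1)=N\int(\alpha-\beta)^-d\mu-\sum_{j<N}(A^j\gamma^-)(1)\\&=\frac N2\int|\alpha-\beta|\,d\mu-\sum_{j<N}2^{-j-1}\big((A+B)^j|\gamma|\big)(1).\end{aligned}$$

**3. Admissible strategies.** Let $U=\{(\alpha,\beta)\in(0,1)^2:\alpha\ne\beta\}$. We first describe the Bayes strategies against priors that give $U$ positive mass.

LEMMA 1. *Suppose $\mu(U)>0$, and let $(u,v)$ be either $(\beta,\alpha)$ or $(\bar\alpha,\bar\beta)$. Then*

$$\gamma(uw)<\gamma(vw)\qquad\text{for }|w|\le N-2.\tag{3.1}$$

PROOF. We use downward induction on $|w|$, for both pairs at once. In either case $v-u=\alpha-\beta$, so for $|w|=N-2$ we have $\gamma(vw)-\gamma(uw)=\int(\alpha-\beta)^2w\,d\mu>0$. For smaller $|w|$, (2.1) gives

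$$\gamma(vw)-\gamma(uw)=\sum_{z=\alpha,\bar\alpha}[\gamma^+(vzw)-\gamma^+(uzw)]+\sum_{z=\beta,\bar\beta}[\gamma^-(uzw)-\gamma^-(vzw)].$$

By the induction hypothesis every bracket is nonnegative, and $\gamma(u\beta w)<\gamma(v\beta w)<\gamma(v\alpha w)$. Hence $\gamma(v\alpha w)>0$ or $\gamma(u\beta w)<0$. In the first case the bracket with $z=\alpha$ is positive, and in the second the bracket with $z=\beta$ is. ∎

COROLLARY 1. *Suppose $\mu(U)>0$, and let $\Delta\in\mathscr D$ obey (2.2) for all $|w|<N$. Then, for $|w|\le N-2$,*

$$\delta(\beta w)[1-\delta(\alpha w)]=0,\qquad \delta(\bar\alpha w)[1-\delta(\bar\beta w)]=0,\tag{3.2}$$

$$\delta(w)[1-\delta(\alpha w)][1-\delta(\bar\alpha w)]=0,\qquad[1-\delta(w)]\,\delta(\beta w)\,\delta(\bar\beta w)=0.\tag{3.3}$$

*If $\mu$ is also symmetric, then $\gamma(w^*)=-\gamma(w)$ for all $w=(m,k;n,l)$ with $|w|<N$, and*

$$\delta(w)=1,\quad\delta(w^*)=0\qquad\text{whenever }k\ge l,\ \ m-k\le n-l,\ \ w\ne w^*.\tag{3.4}$$

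PROOF. By (3.1), $\gamma(uw)<0$ or $\gamma(vw)>0$, and this gives (3.2).

If $\delta(\alpha w)$ and $\delta(\bar\alpha w)$ are both less than $1$, then $A\gamma^+(w)=0$ and $\gamma(\beta w)<\gamma(\alpha w)\le0$. So $\gamma(w)<0$ by (2.1), and $\delta(w)=0$. If $\delta(\beta w)$ and $\delta(\bar\beta w)$ are both positive, then $B\gamma^-(w)=0$ and $\gamma(\alpha w)>\gamma(\beta w)\ge0$. So $\gamma(w)>0$ and $\delta(w)=1$. This proves (3.3).

For symmetric $\mu$, induction in (2.1) gives $\gamma(w^*)=-\gamma(w)$. In the situation of (3.4), one passes from $w^*$ to $w$ by replacing $k-l$ factors $\beta$ by $\alpha$, and $(n-l)-(m-k)$ factors $\bar\alpha$ by $\bar\beta$. There is at least one replacement, and each strictly increases $\gamma$. Thus $\gamma(w)>\gamma(w^*)=-\gamma(w)$, and (3.4) follows. ∎

For $a,b\in[0,1]$, the equation $a(1-b)=0$ says that $a\le b$ and that at least one of $a,b$ is $0$ or $1$. So (3.2) is exactly the conclusion of Corollary 1 of [6]. Likewise (3.3) and (3.4) are the conclusions of its Corollaries 2 and 3.

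Call a prior *positive* if it has a continuous, strictly positive density on $\Theta$. The next lemma is the central step.

LEMMA 2. *Let $h$ be a continuous function on $\Theta$ such that some risk function is $\le h$. Then there is a risk function $R_\infty\le h$ that is Bayes against a positive prior $\mu$. If $h$ is symmetric, $R_\infty$ and $\mu$ can be taken symmetric.*

PROOF. For $t=1,2,\dots$ the functional

$$J_t(R)=\int_\Theta e^{t(R-h)}\,d\alpha\,d\beta$$

is continuous and strictly convex on the compact convex set $\mathscr R$. It therefore has a unique minimizer $R_t$, and $J_t(R_t)\le1$ by the assumption on $h$. For any $R\in\mathscr R$, the right derivative of $J_t(R_t+\varepsilon(R-R_t))$ at $\varepsilon=0$ is nonnegative, that is,

$$\int_\Theta(R-R_t)\,e^{t(R_t-h)}\,d\alpha\,d\beta\ge0.$$

Thus $R_t$ is Bayes against the positive prior $\mu_t$ with density proportional to $e^{t(R_t-h)}$.

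There are finitely many states, so we can pass to a subsequence along which the function $\operatorname{sgn}\gamma_{\mu_t}$ does not depend on $t$ and $R_t$ converges uniformly to some $R_\infty\in\mathscr R$. By Theorem 1, all priors in this subsequence have the same Bayes strategies. Let $\mu$ be any one of them. Every $R_t$ in the subsequence is Bayes against $\mu$, and hence so is $R_\infty$.

If $R_\infty>h$ at some point, there would be a $c>0$ and a set of positive area on which $R_t-h\ge c$ for all large $t$ in the subsequence. This contradicts $J_t(R_t)\le1$, so $R_\infty\le h$.

Finally, if $h=h^*$ then $J_t(R^*)=J_t(R)$, and uniqueness forces $R_t=R_t^*$. Hence $\mu$ and $R_\infty$ are symmetric. ∎

THEOREM 2. *A strategy $\Delta\in\mathscr D$ is admissible if and only if it is Bayes against a positive prior. In that case it has a version obeying (3.2) and (3.3). If moreover $\Delta\in\mathscr L$, it has a version in $\mathscr L$ obeying (3.2), (3.3) and (3.4) simultaneously.*

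PROOF. Let $R$ be the risk of $\Delta$. By continuity, any other risk function $\le R$ has a strictly smaller integral against every positive prior. So a strategy that is Bayes against such a prior is admissible.

Conversely, let $\Delta$ be admissible and apply Lemma 2 with $h=R$. Admissibility forces $R_\infty=R$, so $\Delta$ is Bayes against the positive prior $\mu$. Reset $\delta$ according to (2.2) wherever $\gamma\ne0$. By Theorem 1 this gives a version of $\Delta$, which obeys (3.2) and (3.3) by Corollary 1.

If $\Delta\in\mathscr L$, then $h$ is symmetric by (1.3), so we may take $\mu$ symmetric, and (3.4) holds too. Since $\gamma(w^*)=-\gamma(w)$, the values $\delta(w)$ and $\delta(w^*)$ are either both left alone or reset so as to have sum $1$. The new version therefore lies in $\mathscr L$. ∎

Theorem 4 of [6] is stated for *nonmarginal* priors, meaning those carried by a compact subset of $U$. Positive priors serve all our purposes, but for completeness we deduce that statement as well.

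COROLLARY 2. *Every admissible $\Delta\in\mathscr D$ is Bayes against a prior carried by a finite subset of $U$.*

PROOF. Let $\Delta$ be Bayes against the positive prior $\mu$. Let $\varphi(\alpha,\beta)$ be the vector with coordinates $(\alpha-\beta)w$, $|w|=N-1$. By (2.1), $\gamma_\mu$ depends only on $b=\int\varphi\,d\mu$, so it suffices to show that $b$ lies in the convex hull of $\varphi(U)$. If it did not, proper separation of a point from a convex set [9, Theorem 11.3] would give a linear form $\lambda$ such that $\lambda(\varphi-b)$ is nonnegative and not identically zero on $U$. This function is continuous, $\mu$ is positive and $\mu(U)=1$, so its integral would be positive. But the integral is $\lambda(b-b)=0$. ∎

**4. Symmetric minimax-risk strategies.** The main theorem is obtained by taking $h$ constant in Lemma 2.

THEOREM 3 (Fabius and van Zwet). *For every $N\ge1$ there is a strategy in $\mathscr L$ that is admissible, has minimax risk among all strategies, and obeys (3.2), (3.3) and (3.4).*

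PROOF. Since $\mathscr R$ is compact, $M=\min_{R\in\mathscr R}\max_\Theta R$ is attained. Lemma 2 with $h\equiv M$ gives a symmetric risk function $R_\infty\le M$ that is Bayes against a positive prior. By (1.3) it is the risk of some $\Delta\in\mathscr L$, which thus has minimax risk. By Theorem 2, $\Delta$ is admissible and has a version in $\mathscr L$ obeying (3.2)–(3.4). This version has the same risk as $\Delta$ and is the required strategy. ∎
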